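# Ekeland's variational principle without transitivity: the Hölder exponent 1/2 and Frobenius integrability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how regular a bounded objective must be for Ekeland's variational principle to hold, with a vector conclusion, under a variable ordering structure that need not be transitive. The structures are solid and Lipschitz, and both minimal and nondominated solutions are treated. The principle is understood for small $\varepsilon$, uniformly over objectives with a given modulus of continuity $\omega$. For convex cones in a Banach space it holds whenever $\int_0^1\omega(t)^2t^{-2}dt<\infty$, in particular for all Hölder exponents above $1/2$. For convex cones in $\mathbb R^m$ whose lineality spaces form a smooth distribution, we obtain a complete classification. If the distribution is not integrable, the integral condition is necessary. If it is integrable but not constant, the exact condition is $\omega(t)=o(\sqrt t)$. If it is constant, a test on three points decides. The same test gives the critical Hölder exponent for nonconvex and nonconic domination sets. We also derive a multiplier rule without qualification conditions.

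**Key Words:** Vector optimization, Variable ordering structure, Ekeland's variational principle, Nontransitive preference, Young integral, Frobenius theorem.

**Mathematics subject classifications (MSC 2020):** 90C29, 49J53, 58E30, 58A30.

## 1 Introduction

Ekeland's principle [8] places, within distance $\varepsilon/\lambda$ of an $\varepsilon$-solution, an exact solution of a problem perturbed with slope $\lambda$. Its proof rests on transitivity: a succession of improvements is again an improvement. When the domination set depends on the point, this property is usually lost. We ask when the principle survives.

We work under two standing assumptions.

**(A1)** $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is nonempty and closed, $f:\Omega\to Y$, and $k\in Y$ has norm one.

**(A2)** $C:Y\rightrightarrows Y$ has closed values with $0\in\operatorname{bd}C(y)$ and $C(y)+[0,\infty)k\subset C(y)$. The functionals
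$$\varphi_y(v):=\inf\{s\in\mathbb R\mid v\in sk-C(y)\}$$
are finite. Every bounded subset of $Y$ admits $M\ge1$ such that, for $y,y'$ in that set and all $v,v'\in Y$,
$$|\varphi_y(v)-\varphi_y(v')|\le M\|v-v'\|,\qquad |\varphi_y(v)-\varphi_{y'}(v)|\le M\|y-y'\|\,\|v\|.$$

Proper closed convex cones satisfy (A2) if, on bounded sets, they contain a fixed ball around $k$ and their intersections with the unit ball are Lipschitz in the Hausdorff distance. We consider the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega\ \text{ with respect to } C.\tag{VVOP}$$

Bao, Eichfelder, Soleimani and Tammer [1], improving on [15], proved variational principles for (VVOP). For minimal solutions they either replace $C$ by smaller cones in the conclusion or assume that the nearby cones lie in the cone at the starting point [1, Theorems 3.8 and 3.12]. For nondominated solutions their conclusion concerns only a scalarized problem [1, Theorem 4.7], as does the recent result [7, Theorem 3.1]. The principle in [2] assumes inclusions that force transitivity; see [3] for an overview and further principles for both solution concepts. Related results for bifunctions assume a triangle inequality [13] or cyclic antimonotonicity [5].

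Our aim is a vector conclusion with respect to $C$ itself, with no inclusion between the sets $C(y)$. Regularity of $f$ can replace transitivity, and we determine how much is needed. The precise form of the principle is Definition 2.3. It concerns bounded objectives and small $\varepsilon$, and is uniform over objectives with modulus $\omega$. The component of $f$ along $k$ need only be lower semicontinuous.

The main result is Theorem 4.4. Let the $C(y)$ be convex cones in $\mathbb R^m$ whose lineality spaces $L(y)$ form a smooth distribution. Then the principle holds exactly under the following conditions.

| Distribution $L$ | Necessary and sufficient condition |
|---|---|
| not integrable | $\int_0^1\omega(t)^2t^{-2}dt<\infty$ |
| integrable, not constant | $\omega(t)=o(\sqrt t)$ |
| constant (e.g. pointed cones) | triangles of size $O(\omega(t))$ violate transitivity by $o(t)$ |

The nonsolid case of [1] is not covered by (A2).

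Three tools come from outside optimization. The bisection in Theorem 3.4 is a one-sided form of Young's estimate for Riemann sums [16]. Lemma 4.3 uses the fact that fast oscillations generate Lie brackets [11], with frequencies chosen as in Oskolkov [14].

Section 2 fixes the definitions. Section 3 treats general domination sets in Banach spaces, and Section 4 contains the classification. Section 5 derives necessary conditions for approximate solutions.

## 2 Preliminaries

Throughout, $B$ is a closed ball of $Y$ centered at $0$, $B'$ is the ball whose radius is larger by one, and $M$ is the constant of (A2) for $B'$. For $v\in Y$ put $|v|:=\operatorname{dist}(v,\mathbb Rk)$. The letter $K$ denotes constants that may change from line to line.

The functionals $\varphi_y$ are those of Tammer and Weidner [10]. They satisfy
$$\varphi_y(v+sk)=\varphi_y(v)+s,\qquad \{\varphi_y\le0\}=-C(y),\qquad\{\varphi_y<0\}=-\operatorname{int}C(y).$$
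In particular $\varphi_y(0)=0$. If $C(y)$ is a convex cone, then $\varphi_y$ is sublinear.

**Lemma 2.1.** *For $y,y'\in B'$ and $v\in Y$,*
$$\|v\|\le2M|v|+|\varphi_y(v)|,\tag{1}$$
$$|\varphi_y(v)-\varphi_{y'}(v)|\le M\|y-y'\|\,|v|.\tag{2}$$

*Proof.* Write $v=v'+sk$ with $\|v'\|=|v|$. Then $|s|\le|\varphi_y(v)|+M|v|$, which gives (1). The left side of (2) is unchanged when $v$ is replaced by $v'$. □

Set
$$F_1(y,z):=\varphi_y(z-y),\qquad F_2(y,z):=\varphi_z(z-y).$$
Both functions are Lipschitz on $B\times B$. The inequality $F_i(y,z)\le0$ is the relation $z\le_i y$ of [1]. We omit $i$ when it is fixed.

**Definition 2.2.** Let $i\in\{1,2\}$ and $\varepsilon,\lambda>0$.

(a) $\bar x\in\Omega$ is an *$\varepsilon$-solution* iff $F_i(f(\bar x),f(x))\ge-\varepsilon$ for all $x\in\Omega$.

(b) $x_\varepsilon\in\Omega$ is a *$\lambda$-Ekeland point* iff $F_i(f(x_\varepsilon),f(x))+\lambda\|x-x_\varepsilon\|>0$ for all $x\in\Omega\setminus\{x_\varepsilon\}$.

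Part (a) describes the weakly $\varepsilon k$-minimal solutions for $i=1$ and the weakly $\varepsilon k$-nondominated solutions for $i=2$. They include the $\varepsilon k$-minimal and $\varepsilon k$-nondominated solutions, respectively. Part (b) is the vector statement
$$f(x_\varepsilon)\notin f(x)+\lambda\|x-x_\varepsilon\|k+C(y)\qquad(x\in\Omega,\ x\ne x_\varepsilon),$$
with $y=f(x_\varepsilon)$ for $i=1$ and $y=f(x)$ for $i=2$. Thus the domination sets stay attached to the unperturbed values.

A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal P(\omega,H,B)$ be the class of all problems $(X,\Omega,f)$ with $f(\Omega)\subset B$ and
$$f=f_0+gk,\qquad\|f_0(x)-f_0(x')\|\le H\omega(\|x-x'\|),\qquad g:\Omega\to\mathbb R\text{ lower semicontinuous}.$$

**Definition 2.3.** $C$ satisfies $\mathrm{EVP}_i(\omega)$ iff for every $B$, all $H,\lambda>0$ and every $\theta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\bar x$ is an $\varepsilon$-solution of a problem in $\mathcal P(\omega,H,B)$, then there is $x_\varepsilon\in\Omega$ such that

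(i) $F_i(f(\bar x),f(x_\varepsilon))+\theta\lambda\|x_\varepsilon-\bar x\|\le0$,

(ii) $\|x_\varepsilon-\bar x\|\le\varepsilon/(\theta\lambda)$,

(iii) $x_\varepsilon$ is a $\lambda$-Ekeland point.

Note that (i) implies (ii). For $Y=\mathbb R$, $C\equiv[0,\infty)$ and $f_0=0$, these are the conclusions of the strong form of Ekeland's principle, up to the factor $\theta$.

**Definition 2.4.** The *transitivity defect* $\tau_i(B,\rho)$ is the supremum of $F_i(y_0,y_2)$ over all $y_0,y_1,y_2\in B$ with
$$F_i(y_0,y_1)=F_i(y_1,y_2)=0,\qquad\|y_1-y_0\|\le\rho,\qquad\|y_2-y_1\|\le\rho.$$

The defect is nonnegative and nondecreasing in $\rho$. For convex cones, sublinearity and (A2) give
$$F_i(y_0,y_2)\le F_i(y_0,y_1)+F_i(y_1,y_2)+M\|y_1-y_0\|\,\|y_2-y_1\|\tag{3}$$
on $B'$, so $\tau_i(B',\rho)\le M\rho^2$. The next lemma replaces (3) in general.

**Lemma 2.5.** *Let $i=1$, $0<\rho\le1/(4M)$, and $y_0,y_1,y_2\in B$ with $|y_1-y_0|\le\rho$ and $|y_2-y_1|\le\rho$. Then*
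$$F(y_0,y_2)\le F(y_0,y_1)+M|y_2-y_1|\,|F(y_0,y_1)|+F(y_1,y_2)+\tau(B',2M\rho).$$
*For convex cones, the last term may be multiplied by $\sigma:=|y_2-y_1|/\rho$.*

*Proof.* Put $z_1:=y_1-F(y_0,y_1)k$ and $z_2:=y_2-F(z_1,y_2)k$. Then $F(y_0,z_1)=F(z_1,z_2)=0$. By (1), both steps have norm at most $2M\rho$, and $z_1,z_2\in B'$. Hence $F(y_0,z_2)\le\tau(B',2M\rho)$. Moreover,
$$F(y_0,y_2)=F(y_0,z_2)+F(y_0,y_1)+\varphi_{z_1}(y_2-y_1),$$
and (2) gives the first assertion.

Now let the values be convex cones. If $\sigma=0$, then $z_2=z_1$. Otherwise $z:=z_1+(z_2-z_1)/\sigma$ satisfies $F(z_1,z)=0$ and $\|z-z_1\|\le2M\rho$. By convexity, $F(y_0,z_2)\le\sigma F(y_0,z)\le\sigma\tau(B',2M\rho)$. □

We shall use two elementary implications, valid for $a\in\mathbb R$, $P,Q\ge0$ and $0\le\beta\le1/2$:
$$a\le-P+Q\ \Longrightarrow\ a+\beta|a|\le-(1-\beta)P+Q/(1-\beta),\tag{4}$$
$$a\le-P+Q+\beta|a|\ \Longrightarrow\ a\le-(1-\beta)P+2Q.\tag{5}$$

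Finally we recall Davie's estimate, which is needed only in Lemma 4.3.

**Theorem 2.6.** ([6], [9, Chapter 10]) *Let $w_1,\dots,w_d$ be smooth vector fields on $\mathbb R^m$, bounded together with their derivatives. For a smooth path $u:[0,1]\to\mathbb R^d$ put*
$$u^a_{st}:=u^a(t)-u^a(s),\qquad U^{ab}_{st}:=\int_s^tu^a_{sr}\,du^b(r).$$
*Suppose $|u^a_{st}|^2+|U^{ab}_{st}|\le K_0(t-s)$ for all $s<t$ and all $a,b$. Then every solution of $\dot y=\sum_aw_a(y)\dot u^a$ satisfies*
$$\Big\|y(t)-y(s)-\sum_aw_a(y(s))u^a_{st}-\sum_{a,b}(Dw_b\,w_a)(y(s))U^{ab}_{st}\Big\|\le K(t-s)^{3/2},$$
*where $K$ depends only on $K_0$ and the vector fields.*

## 3 Variational principles for general domination sets

We first reduce the principle to an estimate for finite sequences in $Y$.

**Definition 3.1.** An *$(\omega,H)$-chain* consists of points $y_0,\dots,y_N\in Y$ and numbers $t_0<\dots<t_N$ such that
$$|y_n-y_j|\le H\omega(|t_n-t_j|),\qquad\gamma_n:=-F_i(y_n,y_{n+1})\ge0.$$
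Its *length* is $\ell:=t_N-t_0$ and its *gain* is $\Gamma:=\sum\gamma_n$.

$C$ has the *chain property* for $\omega$ iff for all $B$, $H$ and $\eta\in(0,1)$ there is $\delta>0$ such that every $(\omega,H)$-chain in $B$ of length and diameter at most $\delta$ satisfies
$$F_i(y_0,y_N)\le-(1-\eta)\Gamma+\eta\ell.$$

For the structure $\check C(y):=C(-y)$ one has $F_2(y,z)=\check F_1(-z,-y)$. Reflecting and reversing chains and triples therefore exchanges the two values of $i$. *So it suffices to prove statements about chains and defects for $i=1$.*

Fix $\mu>0$. A *move* from $(x,y)\in\Omega\times B$ leads to a pair $(x',f(x'))$ whose gain $-F(y,f(x'))$ exceeds $\mu\|x'-x\|$. A *$\mu$-path* is a finite, possibly empty, succession of moves, and its gain is the sum of their gains. The next lemma adapts the familiar argument of [4].

**Lemma 3.2.** *Consider a problem in $\mathcal P(\omega,H,B)$ and let $0<\mu<\lambda$. If the $\mu$-paths from $(\bar x,f(\bar x))$ have uniformly bounded gains, then some limit of their endpoints has the form $(x_*,f(x_*))$, where $x_*$ is a $\lambda$-Ekeland point.*

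*Proof.* Let $h(x,y)\in[0,\infty]$ be the supremum of the gains of paths from $(x,y)$. Moves are defined by a strict inequality and $F$ is continuous, so $h$ is lower semicontinuous on $\Omega\times B$.

Put $x_0:=\bar x$ and $h_n:=h(x_n,f(x_n))$. Choose a path from $(x_n,f(x_n))$ with gain at least $h_n/2$, and call its endpoint $(x_{n+1},f(x_{n+1}))$. Then $h_{n+1}\le h_n/2$ and $\|x_{n+1}-x_n\|\le h_n/\mu$. Hence $x_n\to x_*\in\Omega$.

The numbers $g(x_n)$ are bounded and $g$ is lower semicontinuous. Along a subsequence, therefore, $f(x_n)\to y_*=f(x_*)+sk$ with $s\ge0$. We get $h(x_*,y_*)=0$, so no move starts at $(x_*,y_*)$. If $s>0$, passing to $(x_*,f(x_*))$ would be a move. Thus $s=0$ and $F(f(x_*),f(x))\ge-\mu\|x-x_*\|$ for all $x\in\Omega$. □

**Lemma 3.3.** *The chain property implies $\mathrm{EVP}_i(\omega)$.*

*Proof.* Choose $\mu\in(0,\lambda)$ and $\eta>0$ such that $\kappa:=1-\eta-\eta/\mu$ satisfies $\kappa\mu\ge\theta\lambda$. Take $\delta$ from Definition 3.1. Let $\bar x$ be an $\varepsilon$-solution and $y_0:=f(\bar x)$. The values $y_n$ along a $\mu$-path from $(\bar x,y_0)$, parametrized by the distance travelled in $X$, form an $(\omega,H)$-chain with $\mu\ell\le\Gamma$. We claim that, for small $\varepsilon$, every such path satisfies
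$$F(y_0,y_N)\le-\kappa\Gamma.\tag{6}$$
Since $F(y_0,y_N)\ge-\varepsilon$, inequalities (6) and (1) imply
$$\Gamma\le\varepsilon/\kappa,\qquad\|y_N-y_0\|\le r(\varepsilon):=2MH\omega\big(\varepsilon/(\kappa\mu)\big)+\varepsilon.\tag{7}$$

We prove (6) by induction, the empty path being trivial. Suppose it holds for paths of at most $N$ moves, and add one move. As $F$ is Lipschitz on $B\times B$, the new gain satisfies
$$\gamma_N\le-F(y_0,y_{N+1})+Kr(\varepsilon)\le\varepsilon+Kr(\varepsilon).$$
The new move has length at most $\gamma_N/\mu$, and $\|y_{N+1}-y_N\|\le2MH\omega(\gamma_N/\mu)+\gamma_N$ by (1). These bounds and those in (7) tend to $0$ with $\varepsilon$, independently of $N$ and of the problem. For $\varepsilon\le\varepsilon_0$ the extended chain thus has length and diameter at most $\delta$. The chain property and $\mu\ell\le\Gamma$ give (6).

By (7), Lemma 3.2 applies. By (6), every endpoint satisfies $F(y_0,f(x))\le-\theta\lambda\|x-\bar x\|$. Passing to the limit gives (i), and hence (ii). □

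**Theorem 3.4. (Variational principle, general domination sets).** *Assume (A1) and (A2), let $\omega$ be a modulus, and consider the following conditions.*

$(\mathrm S_i)$ $\ \displaystyle\int_0^1\Big(\frac{\tau_i(B,H\omega(t))}{t^2}+\frac{\omega(t)}t\Big)dt<\infty$ *for all $B$ and $H$.*

$(\mathrm N_i)$ $\ \tau_i(B,H\omega(t))=o(t)$ *as $t\downarrow0$, for all $B$ and $H$.*

*Then $(\mathrm S_i)\Rightarrow\mathrm{EVP}_i(\omega)\Rightarrow(\mathrm N_i)$. The second implication remains true if (i) is dropped and the bound in (ii) is multiplied by any fixed constant.*

*Proof. Sufficiency.* We verify the chain property for $i=1$. For $s>0$ with $H\omega(s)\le1/(4M)$ put
$$\vartheta(s):=\prod_{j\ge0}\big(1-MH\omega(2^{-j}s)\big),\qquad T(s):=\sum_{j\ge0}2^j\tau\big(B',2MH\omega(2^{-j}s)\big).$$
By monotonicity,
$$\sum_{j\ge0}\omega(2^{-j}s)\le2\int_0^{2s}\frac{\omega(t)}t\,dt,\qquad T(s)\le2s\int_0^{2s}\frac{\tau(B',2MH\omega(t))}{t^2}\,dt.$$
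Hence $\vartheta(s)\to1$ and $T(s)=o(s)$ as $s\downarrow 0$. It suffices to show that every chain in $B$ of length at most $s$ satisfies
$$F(y_0,y_N)\le-\vartheta(s)\Gamma+2T(s)/\vartheta(s).\tag{8}$$

We use induction on $N$, for all such $s$ at once. The case $N=0$ is trivial. Choose $n$ with $t_n\le(t_0+t_N)/2<t_{n+1}$. The chains $y_0,\dots,y_n$ and $y_{n+1},\dots,y_N$ have length at most $s/2$. Denote their gains by $\Gamma'$ and $\Gamma''$, and put
$$\beta:=MH\omega(s),\quad\vartheta':=\vartheta(s/2),\quad T':=T(s/2),\quad\tau:=\tau(B',2MH\omega(s)).$$
Lemma 2.5, the induction hypothesis and (4) give
$$F(y_n,y_N)\le-(1-\beta)\gamma_n-\vartheta'\Gamma''+2T'/\vartheta'+\tau,$$
$$F(y_0,y_N)\le-(1-\beta)\vartheta'\Gamma'+\frac{2T'}{(1-\beta)\vartheta'}+F(y_n,y_N)+\tau.$$
Since $\vartheta(s)=(1-\beta)\vartheta'$ and $T(s)=\tau+2T'$, this proves (8).

*Necessity.* Suppose $\tau_i(B,H\omega(t))>ct$ along a sequence $t\downarrow0$, where $c>0$. For these $t$ choose triples as in Definition 2.4 with $F_i(y_0,y_2)>ct$. Fix an integer $n\ge2$ and put $\lambda:=c/(4n)$. On $\Omega:=\{0,t,nt\}\subset\mathbb R$ define
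$$f(0):=y_0,\qquad f(t):=y_1-2\lambda tk,\qquad f(nt):=y_2-2\lambda ntk.$$
For small $t$ this problem lies in $\mathcal P(\omega,2H,B')$. By (2), up to errors $O(t\omega(t))$,
$$F_i(f(0),f(t))=-2\lambda t,\qquad F_i(f(t),f(nt))=-2\lambda(n-1)t,\qquad F_i(f(0),f(nt))\ge ct/2.$$
Thus, for small $t$, the point $0$ is an $\varepsilon$-solution with $\varepsilon=3\lambda t$, and neither $0$ nor $t$ is a $\lambda$-Ekeland point. The remaining point lies at distance $n\varepsilon/(3\lambda)$, and $n$ was arbitrary. □

**Corollary 3.5.** *Assume (A1) and (A2).*

(a) *Let $p_i$ be the supremum of all $p\ge0$ such that $\tau_i(B,\rho)=O(\rho^p)$ as $\rho\downarrow0$ for every $B$. For $0<\alpha\le1$, $\mathrm{EVP}_i(t^\alpha)$ holds if $\alpha p_i>1$ and fails if $\alpha p_i<1$.*

(b) *If the values of $C$ are convex cones and $\int_0^1\omega(t)^2t^{-2}dt<\infty$, then $\mathrm{EVP}_1(\omega)$ and $\mathrm{EVP}_2(\omega)$ hold.*

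*Proof.* In (a), $\alpha p_i>1$ implies $(\mathrm S_i)$, and $(\mathrm N_i)$ implies $\alpha p_i\ge1$. In (b), $(\mathrm S_i)$ follows from (3) and the Cauchy–Schwarz inequality. □

For Hölder objectives the admissible range of $\varepsilon$ can be made explicit.

**Corollary 3.6.** *Let the values of $C$ be convex cones, and let $f:\Omega\to B$ be Hölder continuous with exponent $\alpha\in(1/2,1]$ and constant $H$. Put $c_\alpha:=2/(1-2^{1-2\alpha})$. If*
$$(\lambda/4)^{2\alpha}\ge(c_\alpha+1)MH^2\varepsilon^{2\alpha-1},$$
*then, for $i=1,2$, every $\varepsilon$-solution lies within distance $r:=4\varepsilon/\lambda$ of a $\lambda$-Ekeland point.*

*Proof.* Consider $(\lambda/2)$-paths from the $\varepsilon$-solution. The bisection above, with (3) in place of Lemma 2.5, gives $F(y_0,y_N)\le-\Gamma+c_\alpha MH^2\ell^{2\alpha}$. Suppose the length $\ell$ of a path first exceeds $r$ at its last move. Apply this estimate to the earlier moves and (3) to the last one. Then
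$$-\varepsilon\le-\lambda\ell/2+MH^2(c_\alpha r^{2\alpha}+r^\alpha\ell^\alpha)\le-\lambda\ell/2+(c_\alpha+1)MH^2r^{2\alpha-1}\ell\le-\lambda\ell/4<-\varepsilon,$$
a contradiction. So all paths have length at most $r$ and gain at most $\varepsilon+c_\alpha MH^2r^{2\alpha}$. Apply Lemma 3.2. □

For cones with uniformly bounded bases, the necessary condition is sufficient.

**Theorem 3.7. (Variational principle, well-based cones).** *In addition to (A1) and (A2), assume:*

**(W)** *The values of $C$ are convex cones. For every $B$ there is $c>0$ such that each $y\in B$ admits $p\in Y^*$ with $\|p\|=1$ and $p(v)\ge c\|v\|$ on $C(y)$.*

*Then $(\mathrm N_i)$, the chain property and $\mathrm{EVP}_i(\omega)$ are equivalent.*

*Proof.* It remains to derive the chain property from $(\mathrm N_1)$. Take a chain in $B$ with $N\ge1$ and with length and diameter at most $\delta$. Put
$$v_n:=y_n-y_{n+1}\in C(y_n),\quad A_n:=F(y_0,y_n),\quad\rho:=H\omega(\ell),\quad\tau:=\tau(B',2M\rho).$$
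By (A2), $v_n+M\delta\|v_n\|k\in C(y_0)$. For small $\delta$, the functional $p$ belonging to $y_0$ therefore satisfies $p(v_n)\ge c\|v_n\|/2$. Summing and using (1), we obtain
$$\Lambda:=\sum_n\|v_n\|\le\frac2c\min\{\delta,\ 2M\rho+|A_N|\}.\tag{9}$$
The second part of Lemma 2.5 gives
$$A_{n+1}\le A_n+M\|v_n\|\,|A_n|-\gamma_n+\|v_n\|\tau/\rho.$$
Put $\vartheta:=\prod_n(1-M\|v_n\|)\ge1-M\Lambda$. Induction with (4) yields $A_N\le-\vartheta\Gamma+\Lambda\tau/(\vartheta\rho)$. By (3), $\tau/\rho\le K\rho$. Together with (9) this gives
$$A_N\le-(1-K\delta)\Gamma+K\tau+K\rho|A_N|.$$
Since $\tau=o(\ell)$ by $(\mathrm N_1)$, implication (5) completes the proof. □

**Example 3.8.**

1\. *Nonconvex sets.* Let $C$ be constant and satisfy (A2). If $\varphi$ is of class $C^{1,\beta}$ near $0$, then $\tau_i=O(\rho^{1+\beta})$. So $\mathrm{EVP}_i(t^\alpha)$ holds for $\alpha(1+\beta)>1$.

If instead $C$ is a nonconvex cone, there are $u,v\in-C$ with $\varphi(u+v)>0$. After adding nonnegative multiples of $k$, we may assume $\varphi(u)=\varphi(v)=0$. By homogeneity $\tau_i\ge c\rho$ for small $\rho$, and the principle fails for every modulus. This explains why [1, Theorem 3.8] passes to smaller cones.

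2\. *The two solution concepts differ.* In $\mathbb R^2$ with $k=(0,1)$, let $\varphi_y(v)=v_2+|v_1|+y_1v_1$. No cone of this structure properly contains another. If the two steps in Definition 2.4 have first coordinates $a$ and $b$, then
$$F_i(y_0,y_2)=|a+b|-|a|-|b|+(-1)^iab.$$
For $i=1$ this is nonpositive when $|a|,|b|\le2$, but positive for $a=-b=3$. So $\le_1$ is not transitive, yet $\mathrm{EVP}_1(\omega)$ holds for every modulus. For $i=2$, taking $a=b$ shows that $\mathrm{EVP}_2(\omega)$ holds iff $\omega(t)=o(\sqrt t)$.

3\. *Other critical exponents.* In $\mathbb R^3$ with $k=(0,0,1)$ and $2\le q<\infty$, let
$$\varphi_y(v)=v_3+\|(v_1,v_2)\|_q+y_1v_2-y_2v_1.$$
If the two steps have planar parts $u,v\ne0$, then
$$F_i(y_0,y_2)=\|u+v\|_q-\|u\|_q-\|v\|_q-\det(u,v).$$
Let $\sigma$ be the distance between $u/\|u\|_q$ and $v/\|v\|_q$. By uniform convexity, this expression is at most
$$\min\{\|u\|_q,\|v\|_q\}\,(K\rho\sigma-c\sigma^q)\le K\rho^{(2q-1)/(q-1)}.$$
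This order is attained by $u,v=(s,\pm s^{q/(q-1)})$. Hence $\mathrm{EVP}_i(\omega)$ holds iff $\omega(t)=o(t^{(q-1)/(2q-1)})$. Every number in $[1/3,1/2)$ thus occurs as a critical exponent.

## 4 Variational principles for ordering cones in finite dimensions

In this section we close the gap between $(\mathrm S_i)$ and $(\mathrm N_i)$ under the following assumption.

**(A3)** $Y$ is Euclidean $\mathbb R^m$ and the values of $C$ are convex cones. The spaces $L(y):=C(y)\cap(-C(y))$ have constant dimension and depend $C^\infty$-smoothly on $y$.

Note that $\varphi_y(v+w)=\varphi_y(v)$ for $w\in L(y)$. The distribution $L$ is *integrable* iff the bracket $[w_1,w_2]:=Dw_2\,w_1-Dw_1\,w_2$ of any two smooth sections of $L$ is a section of $L$. By the Frobenius theorem, $L$ is then locally the kernel of the derivative of a smooth submersion. We assume (A1)–(A3) throughout the section.

**Lemma 4.1.** *If $L$ is integrable and $\omega(t)=o(\sqrt t)$, then the chain property holds for $i=1,2$.*

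*Proof.* Let $i=1$. Cover $B$ by finitely many open balls, each carrying a smooth submersion $\pi$ with bounded first and second derivatives and a linear functional $p$ such that, for $y,y'$ in the ball,
$$\ker D\pi(y)=L(y),\qquad\|D\pi(y)v\|\ge\operatorname{dist}(v,L(y)),$$
$$p(D\pi(y)u)\ge\|u\|\quad\text{for }u\in(-C(y'))\cap L(y')^\perp.$$
The last property can be achieved on small balls because these cones are pointed and convex and have a closed graph. For small $\delta$, a chain in $B$ of diameter $R\le\delta$ lies in one of the balls.

Take such a chain, with $\ell\le\delta$. Put $v_n:=y_{n+1}-y_n$, and let $u_n$ be the orthogonal projection of $v_n$ onto $L(y_n)^\perp$. Then $\varphi_{y_n}(u_n)=-\gamma_n\le0$. Set
$$A_n:=F(y_0,y_n),\quad\Lambda:=\sum\|u_n\|,\quad V:=\sum\|v_n\|^2,\quad Z:=R^2+R\Lambda+V.$$
Taylor's formula and $D\pi(y_n)v_n=D\pi(y_n)u_n$ give
$$\pi(y_{n+1})-\pi(y_n)=D\pi(y_0)u_n+O(R\|u_n\|+\|v_n\|^2).$$
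Summing, and expanding $\pi$ at $y_0$, we find for $a\le b$
$$\Big\|D\pi(y_0)\Big(y_b-y_a-\sum_{a\le n<b}u_n\Big)\Big\|\le KZ.\tag{10}$$
Applying $p$ with $a=0$ and $b=N$ yields $\Lambda\le K(R+Z)$. For small $\delta$ it follows that $\Lambda\le K(R+V)$, and so $Z\le K(R^2+V)$.

The functional $\varphi_{y_0}$ is sublinear and invariant under $L(y_0)$, and $\varphi_{y_0}(u_n)\le-\gamma_n+MR\|u_n\|$. Thus (10) gives
$$A_b\le A_a-\sum_{a\le n<b}\gamma_n+K(R^2+V).\tag{11}$$
In particular $|A_n|\le|A_N|+K(R^2+V)$ for all $n$. By (1) we obtain, for small $\delta$, $R\le K(\omega(\ell)+|A_N|+V)$. Multiplying by $R\le\delta$ leads to
$$R^2\le K\big(\omega(\ell)^2+\delta|A_N|+\delta V\big).$$
Also, by (1) and $\gamma_n\le M\delta$,
$$V\le K\sum_n\omega(t_{n+1}-t_n)^2+K\delta\Gamma.$$
Inserting both bounds into (11) gives
$$A_N\le-(1-K\delta)\Gamma+K\ell\sup_{0<t\le\delta}\frac{\omega(t)^2}t+K\delta|A_N|.$$
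Now apply (5). □

The next lemma shows that a defect smaller than $\rho^2$ makes the lineality spaces rigid.

**Lemma 4.2.** *Fix $i$ and suppose $\liminf_{\rho\downarrow0}\tau_i(B,\rho)/\rho^2=0$ for every $B$. Then $L$ is constant, and $C(y+w)=C(y)$ for all $y\in Y$ and $w\in L$.*

*Proof.* Let $i=1$, and let $P(y)$ be the orthogonal projection onto $L(y)$. Fix a unit vector $e$ and put $w(y):=P(y)e$. This vector field is smooth and bounded. In each step below, $B$ is chosen to contain all the points used.

*Step 1.* For a unit vector $v$ consider the triple
$$y,\qquad y_1:=y+\rho w(y),\qquad y_2:=y_1+\frac{\rho}{2M}\big(v-\varphi_{y_1}(v)k\big).$$
It is admissible in Definition 2.4, so
$$\varphi_y(v)-\varphi_{y+\rho w(y)}(v)\le2M\tau(B,\rho)/\rho.$$
Sum this along an Euler polygon of $w$ with step $\rho$ over a fixed time interval. Let $\rho\to0$ along a sequence with $\tau(B,\rho)/\rho^2\to0$. It follows that $\varphi_y(v)$ is nondecreasing along integral curves of $w$. The same holds for $-w$. Hence $C$, and with it $P$ and $w$, is constant along these curves:
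$$C(y+tw(y))=C(y),\qquad w(y+tw(y))=w(y)\qquad(t\in\mathbb R).\tag{12}$$

*Step 2.* Let $v$ be a unit vector in the boundary of $-C(y)$, and let $p\neq0$ be an outer normal at $v$. Normalize it by $p(k)=1$. Then $p\le\varphi_y$, $p(v)=0$, and $p$ vanishes on $L(y)$. The triples $y$, $y_1:=y+\rho v$, $y_1\pm\rho w(y_1)$ give
$$\tau(B,\rho)\ge\pm\rho\,p(w(y+\rho v))=\pm\rho^2p(Dw(y)v)+o(\rho^2).$$
Therefore $p(Dw(y)v)=0$.

*Step 3.* Fix $y$ and $v\in-C(y)$. Put $G(t):=Dw(y+tw(y))$ and $J(t):=v+tDw(y)v$. Differentiating the second identity of (12) in the direction $v$ gives $\dot J=GJ$.

Let $\Pi$ be the metric projection onto $-C(y)$. By (12) and Step 2, $\langle J-\Pi J,G\,\Pi J\rangle=0$. Hence
$$\frac d{dt}\|J-\Pi J\|^2=2\langle J-\Pi J,GJ\rangle=2\langle J-\Pi J,G(J-\Pi J)\rangle.$$
Gronwall's lemma, in both time directions, shows that $J(t)\in-C(y)$ for all $t\in\mathbb R$. Thus $Dw(y)v\in L(y)$.

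The cone $C(y)$ spans $Y$ and $e$ was arbitrary. So every directional derivative $P'$ of $P$ satisfies $(I-P)P'=0$. By symmetry $P'(I-P)=0$, and $P^2=P$ gives $PP'P=0$. Hence $P'=0$. The invariance of $C$ follows from (12). □

If $L$ is not integrable, small loops along $L$ produce a drift that can hide a steady descent from the starting point.

**Lemma 4.3.** *Suppose $L$ is not integrable and $\int_0^1\omega(t)^2t^{-2}dt=\infty$. For every $\lambda>0$ there are $B$, $H$ and $T>0$ with the following property, for $i=1,2$. For every $\varepsilon>0$ there is a problem in $\mathcal P(\omega,H,B)$ with $\Omega=[0,T]$ for which $0$ is an $\varepsilon$-solution and no point of $[0,T)$ is a $\lambda$-Ekeland point. If the cones are half-spaces, the problem has no $\lambda$-Ekeland point at all.*

*Proof.* Choose a point $\bar y$ and smooth compactly supported sections $w_1,w_2$ of $L$ with $z:=[w_1,w_2](\bar y)\notin L(\bar y)$. After exchanging them if necessary, $\varphi_{\bar y}(z)>0$. Choose $S>0$ such that
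$$e:=\tfrac S2z-2\lambda k\quad\text{satisfies}\quad\varphi_{\bar y}(e)=2\lambda.$$

*Step 1: scales.* The modulus $\psi(t):=\min\{\omega(t),\sqrt t\}$ also satisfies $\int_0^1\psi^2t^{-2}dt=\infty$. Indeed, either $\psi=\omega$ near $0$, or there are arbitrarily small $s$ with $\psi(s)=\sqrt s$, and then the integral over $[s,2s]$ is at least $1/2$. In particular $\psi(t)/t\to\infty$ as $t\downarrow0$.

Put $s_0:=1$, and let $s_{j+1}$ be the largest $s>0$ with
$$\psi(s)\le\psi(s_j)/2\qquad\text{and}\qquad\psi(s)/s\ge2\psi(s_j)/s_j.$$
Then $s_{j+1}\le s_j/4$, and one of the two inequalities is an equality at $s_{j+1}$. Accordingly, $\int_{s_{j+1}}^{s_j}\psi^2t^{-2}dt$ is at most $4\psi(s_{j+1})^2/s_{j+1}$ or at most $4\psi(s_j)^2/s_j$. Hence $\sum_j\psi(s_j)^2/s_j=\infty$.

For each $J\in\mathbb N$ we can therefore choose finitely many $a_j\in[0,\psi(s_j)]$, $j\ge J$, with $\sum a_j^2/s_j=S$. Put $\zeta:=\psi(s_J)$. Summing geometric series over $s_j\le h$ and over $s_j>h$ gives
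$$\sigma(h):=\sum_ja_j\min\{1,h/s_j\}\le\min\{4\psi(h),2\zeta\}\qquad(0<h\le1).\tag{13}$$
All constants below are independent of $J$.

*Step 2: loops.* Define
$$u^1(t):=\sum_ja_j\cos(t/s_j),\qquad u^2(t):=\sum_ja_j\sin(t/s_j).$$
Let $0\le s<t\le1$ and $h:=t-s$. Then $|u^a_{st}|\le2\sigma(h)$ for $a=1,2$, and $U^{12}_{st}=\sum_{j,l}a_ja_lI_{jl}$ with
$$I_{jl}:=\int_s^t\big(\cos(r/s_j)-\cos(s/s_j)\big)\,d\sin(r/s_l).$$
Direct integration gives $I_{jj}=h/(2s_j)+O(\min\{1,h/s_j\})$. For $j\ne l$,
$$|I_{jl}|\le K\min\{1,h/s_j\}\min\{1,h/s_l\}.$$
This is immediate if $h\le s_l$, and follows by partial integration if $h\le s_j$. Otherwise it follows from the product formula for cosines, since the frequencies differ by a factor of at least $4$. With (13) and $\sum a_j^2/s_j=S$ we obtain
$$U^{12}_{st}=Sh/2+O(\min\{h,\zeta^2\}).\tag{14}$$
Moreover, $U^{21}_{st}=u^1_{st}u^2_{st}-U^{12}_{st}$ and $U^{aa}_{st}=(u^a_{st})^2/2$.

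*Step 3: the objective.* Let $y$ solve
$$\dot y=w_1(y)\dot u^1+w_2(y)\dot u^2-2\lambda k,\qquad y(0)=\bar y.$$
Theorem 2.6 applies with $w_3:=-2\lambda k$ and $u^3(t):=t$. The iterated integrals involving $u^3$ are $O(h^{3/2})$. By (13) and (14),
$$\|y(t)-y(s)\|\le K(\psi(h)+h)\le H\omega(h),\qquad y(t)=\bar y+te+O(t^{3/2}+\zeta).$$
So $y([0,1])$ lies in a ball $B$ independent of $J$, and
$$F_i(\bar y,y(t))=2\lambda t+O(t^{3/2}+\zeta).$$
Fix $T>0$ so small that the term $O(t^{3/2})$ is at most $\lambda t$ on $[0,T]$. Let $f$ be the restriction of $y$ to $[0,T]$. Then $0$ is a $K\zeta$-solution, and $\zeta\to0$ as $J\to\infty$.

On the other hand, $\varphi_{y(t)}(\dot y(t))=-2\lambda$, because $w_1$ and $w_2$ are sections of $L$. For fixed $J$, therefore, $F_i(y(t),y(t+h))=-2\lambda h+o(h)$ as $h\downarrow0$. Thus no $t<T$ is a $\lambda$-Ekeland point.

For half-spaces, $\varphi_{\bar y}$ is linear, so $F_i(y(T),\bar y)=-2\lambda T+O(T^{3/2}+\zeta)$. If $T$ was chosen small enough and $J$ is large, this is less than $-\lambda T$. Then $T$ is not a $\lambda$-Ekeland point either. □

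We can now prove the main result.

**Theorem 4.4. (Classification).** *Assume (A1)–(A3), let $\omega$ be a modulus, and let $i\in\{1,2\}$.*

(a) *If $L$ is not integrable, then $\mathrm{EVP}_i(\omega)$ holds iff $\int_0^1\omega(t)^2t^{-2}dt<\infty$.*

(b) *If $L$ is integrable but not constant, then $\mathrm{EVP}_i(\omega)$ holds iff $\omega(t)=o(\sqrt t)$.*

(c) *If $L$ is constant, then $\mathrm{EVP}_i(\omega)$ holds iff $(\mathrm N_i)$ holds.*

*Proof.* (a) Combine Corollary 3.5(b) and Lemma 4.3.

(b) Sufficiency follows from Lemmas 4.1 and 3.3. By Lemma 4.2 there are $B$ and $c>0$ with $\tau_i(B,\rho)\ge c\rho^2$ for small $\rho$. So the necessary condition $(\mathrm N_i)$ forces $\omega(t)^2=o(t)$.

(c) Necessity is part of Theorem 3.4. Assume $(\mathrm N_i)$. If $\liminf_{\rho\downarrow0}\tau_i(B,\rho)/\rho^2>0$ for some $B$, then $\omega(t)^2=o(t)$, and Lemma 4.1 gives the chain property.

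Otherwise, by Lemma 4.2, $C$ is the preimage of a structure of pointed cones on $Y/L$. Rescale the quotient norm so that the class of $k$ has norm one. The quotient structure satisfies (A2), and it satisfies (W) by compactness. It satisfies $(\mathrm N_i)$ because its triples lift to $L^\perp$. By Theorem 3.7 it has the chain property. Chains in $Y$ project to chains with the same values of $F_i$, with $H$ and the diameter increased by at most a fixed factor. So $C$ has the chain property too.

In both cases Lemma 3.3 applies. □

For orderings given by variable weights, the theorem reads as follows.

**Corollary 4.5.** *Let $C(y)=\{v\in\mathbb R^m\mid p(y)v\ge0\}$, where $p$ is a smooth nonconstant one-form with $p(y)k=1$ for all $y$. If $p\wedge dp\equiv0$, then $\mathrm{EVP}_i(\omega)$ holds iff $\omega(t)=o(\sqrt t)$. Otherwise it holds iff $\int_0^1\omega(t)^2t^{-2}dt<\infty$.*

*Proof.* Here $\varphi_y=p(y)$. The distribution $L=\ker p$ is not constant, and it is integrable iff $p\wedge dp\equiv0$. □

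**Remark 4.6.** Let $\omega(t)=\sqrt{t/\log(1/t)}$ near $0$. Under (A1)–(A3), Lemmas 3.3, 4.1 and 4.3 show that $\mathrm{EVP}_i(\omega)$ holds if and only if $L$ is integrable. For this single modulus, Ekeland's principle is equivalent to the Frobenius condition.

## 5 Applications to necessary optimality conditions

Let $N(\cdot\,;A)$ denote the limiting normal cone to a set $A$. If a continuous convex function $h$ on an Asplund space has a local minimum over a closed set $A$ at $a$, then $0\in\partial h(a)+N(a;A)$. This follows from the sum rule [12, Theorem 3.36].

**Theorem 5.1.** *Assume (A1) and (A2). Let $X$ and $Y$ be Asplund spaces, let the values of $C$ be convex cones, and let $f$ be bounded with $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$, where $\int_0^1\omega(t)^2t^{-2}dt<\infty$. For every $\lambda>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\bar x$ is weakly $\varepsilon k$-minimal or weakly $\varepsilon k$-nondominated, then there are $x_\varepsilon\in\Omega$, $x^*\in X^*$ and $v^*\in Y^*$ such that*

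(i) $\|x_\varepsilon-\bar x\|\le2\varepsilon/\lambda$ *and* $\|x^*\|\le\lambda$,

(ii) $v^*(k)=1$ *and* $v^*\ge0$ *on* $C(f(x_\varepsilon))$,

(iii) $(x^*,-v^*)\in N\big((x_\varepsilon,f(x_\varepsilon));\operatorname{gph}f\big)$, *where* $\operatorname{gph}f:=\{(x,f(x))\mid x\in\Omega\}$.

*Proof.* Apply Corollary 3.5(b) with slope $3\lambda/4$ and $\theta=2/3$. We obtain a $(3\lambda/4)$-Ekeland point $x_\varepsilon$ within distance $2\varepsilon/\lambda$ of $\bar x$. Put $y_\varepsilon:=f(x_\varepsilon)$.

Since $\omega(t)^2/(2t)\le\int_t^{2t}\omega(s)^2s^{-2}ds\to0$, assumption (A2) gives
$$|F_i(y_\varepsilon,f(x))-\varphi_{y_\varepsilon}(f(x)-y_\varepsilon)|\le M\omega(\|x-x_\varepsilon\|)^2=o(\|x-x_\varepsilon\|).$$
Hence $(x_\varepsilon,y_\varepsilon)$ is a local minimizer of the continuous convex function $\varphi_{y_\varepsilon}(y-y_\varepsilon)+\lambda\|x-x_\varepsilon\|$ over the closed set $\operatorname{gph}f$. This gives (iii) with $\|x^*\|\le\lambda$ and $v^*\in\partial\varphi_{y_\varepsilon}(0)$. Finally, $v^*\le\varphi_{y_\varepsilon}$ implies (ii). □

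In [1, Theorem 5.5], $f$ is strictly Lipschitz, a qualification condition is imposed, and the multiplier is a subgradient of a nonconvex scalarization. For the Lipschitz cone structures considered here, Theorem 5.1 needs neither hypothesis, and its multiplier is a normalized element of the dual cone at $f(x_\varepsilon)$.

## References

[1] Bao TQ, Eichfelder G, Soleimani B, Tammer C. Ekeland's variational principle for vector optimization with variable ordering structure. Preprint M 14/08, Technische Universität Ilmenau; 2014.

[2] Bao TQ, Mordukhovich BS, Soubeyran A. Variational analysis in psychological modeling. J. Optim. Theory Appl. 2015;164:290–315.

[3] Bao TQ, Mordukhovich BS, Soubeyran A, Tammer C. Vector optimization with domination structures: variational principles and applications. arXiv:2102.08195; 2021.

[4] Brezis H, Browder FE. A general principle on ordered sets in nonlinear functional analysis. Adv. Math. 1976;21:355–364.

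[5] Castellani M, Giuli M. Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal. Real World Appl. 2016;32:213–228.

[6] Davie AM. Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express 2008; abm009.

[7] Durea M, Günther C, Strugariu R, Tammer C. Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure. arXiv:2503.06681; 2025.

[8] Ekeland I. On the variational principle. J. Math. Anal. Appl. 1974;47:324–353.

[9] Friz PK, Victoir NB. Multidimensional stochastic processes as rough paths. Cambridge: Cambridge University Press; 2010.

[10] Gerth (Tammer) C, Weidner P. Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. 1990;67:297–320.

[11] Kurzweil J, Jarník J. Limit processes in ordinary differential equations. Z. Angew. Math. Phys. 1987;38:241–256.

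[12] Mordukhovich BS. Variational analysis and generalized differentiation. I. Basic theory. Berlin: Springer; 2006.

[13] Oettli W, Théra M. Equivalents of Ekeland's principle. Bull. Austral. Math. Soc. 1993;48:385–392.

[14] Oskolkov KI. Approximation properties of summable functions on sets of full measure. Math. USSR Sb. 1977;32:489–514.

[15] Soleimani B. Characterization of approximate solutions of vector optimization problems with a variable order structure. J. Optim. Theory Appl. 2014;162:605–632.

[16] Young LC. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 1936;67:251–282.
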